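\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\Sp}{\mathbb{S}}

\begin{document}

\title{Strictly positive definite non-isotropic kernels on two-point homogeneous manifolds: The averaging approach}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the asymptotic criterion of Guella and J\"ager for strict positive definiteness on compact two-point homogeneous manifolds of dimension at least two. It uses the inequalities of Cauchy--Schwarz and Bessel and no special functions. A second averaging argument proves their explicit condition for the standard spherical harmonics, and allows more coefficients to vanish.
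\end{abstract}

\section{Introduction}

Positive definite kernels on spheres and related manifolds serve as basis functions for interpolation and as covariances of random fields, see \cite{Gneiting,Hubbert}. In the isotropic case, strict positive definiteness was characterized by Chen, Menegatto and Sun \cite{Chen} for spheres of dimension at least two, and by Barbosa and Menegatto \cite{Barbosa} for the projective spaces.

Guella and J\"ager \cite{GJ} studied non-isotropic kernels that are diagonal in a basis of eigenfunctions of the Laplacian; see \cite{GJ2} for other manifolds. Their main result, Theorem 3.2 of \cite{GJ}, concerns dimension at least two and non-negative coefficients. It says that such a kernel is strictly positive definite if, along infinitely many degrees, the basis functions with coefficient zero make an asymptotically negligible contribution at every point. On spheres these degrees must include infinitely many of each parity.

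The proofs in \cite{Barbosa,GJ} let the degree tend to infinity and use the decay of the zonal functions. To obtain this decay, the zonal functions are identified with Jacobi polynomials \cite{Gine}. Interior distances are then treated by an asymptotic formula from \cite{Szego} (or, for most parameters, by a recurrence), and the maximal distance by the asymptotics of the Gamma function. The explicit condition for spheres in \cite{GJ} needs in addition the uniform inequality for Jacobi polynomials of Haagerup and Schlichtkrull \cite{Haagerup}.

We keep the passage to the limit from \cite{Barbosa,GJ} and replace all of this input. For the main theorem it is enough to average over one circular arc, and the same computation covers every space and every relevant distance. The idea behind it is the smoothing effect of convolutions of zonal measures, due to Dunkl \cite{Dunkl} and Ragozin \cite{Ragozin}, although we need none of their results. For the explicit condition we average over a sphere of latitude and apply Parseval's identity, as Sogge and Zelditch \cite[Theorem 3.1]{Sogge} did on $\Sp^2$ to estimate $L^4$ norms. We iterate their argument over the dimension.

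The notation is fixed below, and Section 2 restates the problem in terms of unit vectors. Section 3 proves the main theorem. Section 4, on which that proof does not depend, treats the standard basis of the sphere.

\subsection{Definitions and notation}

Let $\M$ be a compact connected two-point homogeneous manifold of dimension at least two, with geodesic distance $d$ and normalized volume $\sigma$. By \cite{Wang}, $\M$ is a sphere or a projective space over the reals, the complex numbers, the quaternions or the Cayley numbers. Projective lines are counted as spheres. We scale the metric, which does not affect the eigenspaces of the Laplacian, so that the diameter is
\[
D=\pi\quad\text{for spheres},\qquad D=\pi/2\quad\text{for projective spaces}.
\]
We use two standard geometric facts.
\begin{enumerate}
\item[(a)] A sphere contains an isometric copy of $\Sp^2$, on which $\cos d(x,y)=\langle x,y\rangle$. A projective space contains an isometric copy of $P^2(\R)$, on which $\cos d(x,y)=|\langle x,y\rangle|$ for unit representatives $x,y\in\R^3$. The copy is obtained by taking three real coordinates; see \cite[p.~66]{Askey}.
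\item[(b)] In geodesic polar coordinates, $\int_\M F(d(\xi,\zeta))\,d\sigma(\xi)=\int_0^D F(t)w(t)\,dt$, where $w$ is continuous and positive on $(0,D)$.
\end{enumerate}

Let $H_0,H_1,\dots$ be the eigenspaces of the Laplace--Beltrami operator, ordered by eigenvalue, and let $f_{1,k},\dots,f_{m_k,k}$ be any orthonormal basis of $H_k\subset L^2(\sigma)$. We consider kernels
\begin{equation}\label{eq:kernel}
K(\xi,\zeta)=\sum_{k=0}^\infty\sum_{j=1}^{m_k}a_{j,k}\,f_{j,k}(\xi)\overline{f_{j,k}(\zeta)},\qquad a_{j,k}\ge0,
\end{equation}
where the series converges pointwise. By Mercer's theorem this includes every continuous kernel with such an expansion in $L^2$.

\begin{definition}
The kernel $K$ is \emph{strictly positive definite} if
\[
\sum_{\xi,\zeta\in\Xi}c_\xi\overline{c_\zeta}K(\xi,\zeta)>0
\]
for every finite set $\Xi\subset\M$ and every non-zero $c\in\C^\Xi$. A set $\mathcal F$ of pairs $(j,k)$ \emph{induces strict positive definiteness} if every kernel \eqref{eq:kernel} with $a_{j,k}>0$ on $\mathcal F$ has this property.
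\end{definition}

\section{Restating strict positive definiteness}

We attach to each point $\xi\in\M$ the vectors
\[
u_k(\xi)=m_k^{-1/2}\bigl(f_{1,k}(\xi),\dots,f_{m_k,k}(\xi)\bigr)\in\C^{m_k}.
\]

\begin{lemma}\label{lem:unit}
The $u_k(\xi)$ are unit vectors, and $\langle u_k(\xi),u_k(\zeta)\rangle=\varphi_k(d(\xi,\zeta))$ for real functions $\varphi_k$ on $[0,D]$. These satisfy $|\varphi_k|\le1$ and are pairwise orthogonal in $L^2(w\,dt)$.
\end{lemma}

\begin{proof}
The sum $\sum_jf_{j,k}(\xi)\overline{f_{j,k}(\zeta)}$ does not depend on the orthonormal basis, so it is invariant under isometries. By two-point homogeneity it depends only on $d(\xi,\zeta)$; hence it is symmetric and real. Its diagonal value is constant and has integral $m_k$. Thus $\|u_k(\xi)\|=1$ and $|\varphi_k|\le1$. Orthogonality follows from (b), because $\varphi_k(d(\cdot,\zeta))\in H_k$.
\end{proof}

Given a set $A_k\subset\{1,\dots,m_k\}$ with complement $A_k^c$, put
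\[
\varepsilon_k(\xi)=\frac1{m_k}\sum_{j\in A_k^c}|f_{j,k}(\xi)|^2 .
\]
Suppose that $a_{j,k}>0$ for $j\in A_k$, and write $v_k=\sum_{\xi\in\Xi}c_\xi u_k(\xi)$. As in \cite[Theorem 2.1]{GJ}, we expand
\[
\sum_{\xi,\zeta\in\Xi}c_\xi\overline{c_\zeta}K(\xi,\zeta)=\sum_{k=0}^\infty m_k\sum_{j=1}^{m_k}a_{j,k}\,|v_k(j)|^2\ge0 .
\]
If this form vanishes, then the coordinates of $v_k$ in $A_k$ are zero. The triangle inequality for the remaining coordinates gives
\begin{equation}\label{eq:small}
\|v_k\|\le\sum_{\xi\in\Xi}|c_\xi|\,\varepsilon_k(\xi)^{1/2}.
\end{equation}

\section{The averaging approach}

The following lemma takes the place of the asymptotics of Jacobi polynomials. It includes the maximal distance $r=\pi/2$ of a projective space.

\begin{lemma}\label{lem:decay}
If $0<r\le D$ and $r\ne\pi$, then $\varphi_k(r)\to0$ as $k\to\infty$.
\end{lemma}

\begin{proof}
In the copy of $\Sp^2$ or $P^2(\R)$ from (a), take
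\[
o=(1,0,0),\qquad \gamma(s)=(\cos r,\ \sin r\cos s,\ \sin r\sin s),\quad 0\le s\le1 .
\]
Then $d(\gamma(s),o)=r$ and $d(\gamma(s),\gamma(s'))=\delta(|s-s'|)$, where
\[
\delta(s)=2\arcsin\bigl(\sin r\,\sin(s/2)\bigr).
\]
Since $\sin r>0$, we have $\delta'>0$ on $[0,1]$; also $\delta(1)\le1$. The average $b_k=\int_0^1u_k(\gamma(s))\,ds$ satisfies $\langle b_k,u_k(o)\rangle=\varphi_k(r)$. The Cauchy--Schwarz inequality and the substitution $t=\delta(s)$ therefore give
\[
\varphi_k(r)^2\le\|b_k\|^2=2\int_0^1(1-s)\,\varphi_k(\delta(s))\,ds=\int_0^1\varphi_k(t)h(t)\,dt,
\]
with a bounded function $h$ that does not depend on $k$.

Fix $0<\tau<1$. The integral over $[0,\tau]$ is at most $\tau\sup|h|$. The integral over $[\tau,1]$ is the inner product in $L^2(w\,dt)$ of $\varphi_k$ with the bounded function $\mathbf 1_{[\tau,1]}\,h/w$. It tends to zero by Bessel's inequality, because the $\varphi_k$ are orthogonal and have norm at most one. As $\tau$ is arbitrary, the lemma follows.
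\end{proof}

\begin{theorem}[Guella and J\"ager]\label{thm:main}
Let $\dim\M\ge2$, let $N\subset\Z_+$ be infinite, and let the sets $A_k\subset\{1,\dots,m_k\}$, $k\in N$, satisfy
\begin{equation}\label{eq:hyp}
\lim_{k\in N}\varepsilon_k(\xi)=0\qquad\text{for every }\xi\in\M .
\end{equation}
If $\M$ is a sphere, assume also that $N$ contains infinitely many even and infinitely many odd integers. Then $\mathcal F=\{(j,k):k\in N,\ j\in A_k\}$ induces strict positive definiteness.
\end{theorem}

\begin{proof}
Suppose that the quadratic form vanishes at $c\in\C^\Xi$, and fix $\zeta\in\Xi$. By \eqref{eq:small} and \eqref{eq:hyp},
\[
\sum_{\xi\in\Xi}c_\xi\,\varphi_k(d(\xi,\zeta))=\langle v_k,u_k(\zeta)\rangle\longrightarrow0\qquad\text{along }N .
\]
By Lemma \ref{lem:decay}, every term with $0<d(\xi,\zeta)<\pi$ tends to zero. In a projective space only the term $c_\zeta$ is left, so $c_\zeta=0$. On a sphere, $u_k(-\zeta)=(-1)^ku_k(\zeta)$, and we are left with $c_\zeta+(-1)^kc_{-\zeta}\to0$, where $c_{-\zeta}=0$ if $-\zeta\notin\Xi$. Using both parities we again obtain $c_\zeta=0$.
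\end{proof}

This is Theorem 3.2 of \cite{GJ} at full strength. The hypothesis there is that $\sum_{j\in A_k^c}f_{j,k}(\xi)\overline{f_{j,k}(\zeta)}$, divided by $c_kP_k^{(\alpha,\beta)}(1)$, tends to zero for all $\xi,\zeta$. That denominator is the diagonal value of the full sum over $j$, which is $m_k$. So \eqref{eq:hyp} is the case $\xi=\zeta$ of their hypothesis, and it is equivalent to it by Cauchy--Schwarz.

The restriction on the dimension is tacit in \cite{GJ} and cannot be dropped. On the circle, alternating signs at the vertices of a square annihilate $H_k$ for all $k\not\equiv2\pmod 4$.

\section{The averaging approach for the sphere}

Now let $\M=\Sp^n$ with $n\ge2$. We write $m_{k,n}$ for the dimension of $H_k$ on $\Sp^n$, and recall that $m_{k,n}\asymp(k+1)^{n-1}$, also for $n=1$.

The standard basis $\{Y_\alpha:\alpha\in\tau_k^n\}$ of $H_k$ is defined recursively, see \cite[Theorem 1.5.1]{Dai}. On the circle, $\tau_k^1=\{\pm k\}$ and $Y_\alpha=e^{i\alpha\theta_1}$. For $n\ge2$,
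\[
\tau_k^n=\{\alpha\in\Z^n:\ |\alpha_1|\le\alpha_2\le\dots\le\alpha_n=k\}.
\]
Write $\xi=(\cos\theta_n,\eta\sin\theta_n)$ with $\theta_n\in[0,\pi]$ and $\eta\in\Sp^{n-1}$. Then
\begin{equation}\label{eq:basis}
Y_{(\beta,k)}(\xi)=g_{k,l}(\theta_n)\,Y_\beta(\eta),\qquad\beta\in\tau_l^{n-1},\quad 0\le l\le k,
\end{equation}
where $g_{k,l}(\theta)$ is $(\sin\theta)^l$ times a real polynomial in $\cos\theta$. We need nothing else about $g_{k,l}$. Repeating this decomposition gives the polar coordinates $\theta_1,\dots,\theta_n$ of $\xi$.

The zonal function $\varphi_k$ is a trigonometric polynomial of degree $k$, and the eigenvalue equation reads
\begin{equation}\label{eq:ode}
\varphi_k''+(n-1)\cot t\;\varphi_k'+k(k+n-1)\varphi_k=0 .
\end{equation}
We use one classical estimate for it \cite[Theorem 7.32.2]{Szego}, and include the usual energy argument for completeness.

\begin{lemma}\label{lem:rate}
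There is a constant $C=C(n)$ such that $\varphi_k(t)^2\le C(1+k\sin t)^{1-n}$ for all $k\ge0$ and $t\in[0,\pi]$.
\end{lemma}

\begin{proof}
Put $\rho=(n-1)/2$ and $\lambda=k+\rho$. By parity and $|\varphi_k|\le1$, it suffices to show that $y=(\sin t)^\rho\varphi_k$ satisfies $y^2\le C\lambda^{-2\rho}$ for $k\ge1$ and $1/\lambda\le t\le\pi/2$. By \eqref{eq:ode}, $y''+\lambda^2y=\rho(\rho-1)\,y/\sin^2t$. Hence $E=y^2+(y'/\lambda)^2$ obeys
\[
|E'|\le\frac{|\rho(\rho-1)|}{\lambda\sin^2t}\,E,\qquad\text{while}\qquad\int_{1/\lambda}^{\pi/2}\frac{dt}{\lambda\sin^2t}=\frac{\cot(1/\lambda)}{\lambda}\le1 .
\]
So $E(t)\le CE(1/\lambda)$ on this interval. Finally $E(1/\lambda)\le C\lambda^{-2\rho}$, because $|\varphi_k|\le1$ and, by Bernstein's inequality for trigonometric polynomials, $|\varphi_k'|\le k$.
\end{proof}

Rather than bounding each $Y_\alpha$, we bound the mean of the fourth powers,
\[
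Q_{k,n}(\xi)=\frac1{m_{k,n}}\sum_{\alpha\in\tau_k^n}|Y_\alpha(\xi)|^4 .
\]
Since $\sum_\alpha|Y_\alpha(\xi)|^2=m_{k,n}$, we always have $Q_{k,n}\le m_{k,n}$, also for $n=1$. For $n=2$ the next lemma and its proof are those of \cite[Theorem 3.1]{Sogge}.

\begin{lemma}\label{lem:four}
If $\xi=(\cos\theta,\eta\sin\theta)$ with $0<\theta<\pi$, then there is $C=C(n,\theta)$ such that, for all $k\ge0$,
\[
Q_{k,n}(\xi)\le C\log(k+2)\,\max_{0\le l\le k}Q_{l,n-1}(\eta).
\]
\end{lemma}

\begin{proof}
The case $k=0$ is trivial, so let $k\ge1$. For $\eta'\in\Sp^{n-1}$ put $\xi'=(\cos\theta,\eta'\sin\theta)$ and $t=d(\xi,\xi')$. By \eqref{eq:basis},
\[
m_{k,n}\,\varphi_k(t)=\sum_{l=0}^kg_{k,l}(\theta)^2\sum_{\beta\in\tau_l^{n-1}}Y_\beta(\eta)\overline{Y_\beta(\eta')} .
\]
Parseval's identity in the variable $\eta'$ gives
\[
I:=m_{k,n}\int_{\Sp^{n-1}}\varphi_k(t)^2\,d\sigma(\eta')=\frac1{m_{k,n}}\sum_{l=0}^kg_{k,l}(\theta)^4\,m_{l,n-1}.
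\]
Using \eqref{eq:basis} once more,
\[
Q_{k,n}(\xi)=\frac1{m_{k,n}}\sum_{l=0}^kg_{k,l}(\theta)^4\,m_{l,n-1}\,Q_{l,n-1}(\eta)\le I\max_{0\le l\le k}Q_{l,n-1}(\eta).
\]
It remains to bound $I$. Let $\psi$ be the angle between $\eta$ and $\eta'$. Then $\sin(t/2)=\sin\theta\sin(\psi/2)$, so $\cos(t/2)\ge\cos(\psi/2)$ and $\sin t\ge\sin\theta\sin\psi$. Lemma \ref{lem:rate} yields
\[
I\le C\int_0^\pi\frac{k^{n-1}(\sin\psi)^{n-2}}{(1+k\sin\psi)^{n-1}}\,d\psi\le C\int_0^\pi\frac{k\,d\psi}{1+k\sin\psi}\le C\log(k+2).\qedhere
\]
\end{proof}

Together with Theorem \ref{thm:main}, this gives a condition on the number of vanishing coefficients.

\begin{corollary}\label{cor:sphere}
Let $n\ge2$ and $1\le p\le n$, and let $N\subset\Z_+$ contain infinitely many even and infinitely many odd integers. For $k\in N$, let $A_k\subset\tau_k^n$ contain every $\alpha\in\tau_k^n$ with $\alpha_p=0$. If
\begin{equation}\label{eq:count}
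\lim_{k\in N}|A_k^c|\Bigl(\frac{\log k}{k}\Bigr)^{n-p}=0,
\end{equation}
then every pointwise convergent kernel $\sum_k\sum_{\alpha\in\tau_k^n}a_\alpha Y_\alpha(\xi)\overline{Y_\alpha(\zeta)}$, with all $a_\alpha\ge0$ and with $a_\alpha>0$ for $\alpha\in A_k$, $k\in N$, is strictly positive definite on $\Sp^n$.
\end{corollary}

\begin{proof}
We verify \eqref{eq:hyp} at a fixed point $\xi$. Suppose first that $\sin\theta_i=0$ for some $i>p$. Every $\alpha\in A_k^c$ has $|\alpha_{i-1}|\ge|\alpha_p|>0$, and $Y_\alpha$ contains the factor $(\sin\theta_i)^{|\alpha_{i-1}|}$. Hence $\varepsilon_k(\xi)=0$.

Otherwise we apply Lemma \ref{lem:four} $n-p$ times and finish with $Q_{l,p}\le m_{l,p}$. For $k\ge2$ this gives $Q_{k,n}(\xi)\le Ck^{p-1}(\log k)^{n-p}$, with $C$ independent of $k$. By Cauchy--Schwarz,
\[
\varepsilon_k(\xi)^2\le|A_k^c|\,\frac{Q_{k,n}(\xi)}{m_{k,n}}\le C\,|A_k^c|\Bigl(\frac{\log k}{k}\Bigr)^{n-p}\longrightarrow0 .\qedhere
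\]
\end{proof}

Corollary 4.4 of \cite{GJ}, where $d=n+1$ and $j=p$, has the same conclusion under the assumption $|A_k^c|=o(k^{(n-p)/2})$. That assumption implies \eqref{eq:count}, so their result is included.

The exponent $n-p$ in \eqref{eq:count} cannot be increased. To see this, omit in every degree the indices with $\alpha_p\ne0$ and $\alpha_i=0$ for all $i<p$. There are at most $2k^{n-p}$ of them. Consider the two points with $\theta_{p+1}=\dots=\theta_n=\pi/2$ and $\theta_p\in\{0,\pi\}$. Each remaining $Y_\alpha$ either does not depend on $\theta_1,\dots,\theta_p$ or vanishes at both points. It thus takes the same value at both, and no kernel built from these functions is strictly positive definite. We do not decide whether the logarithm in \eqref{eq:count} can be removed.

\end{document}
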